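# How Many Cells Does a Dominant k-Medians Sketch Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Chong et al. call a partition of a data set into cells $(1-\epsilon)$-dominant if all but an $\epsilon$ fraction of the points have the same optimal median as the plurality of their cell. We ask how many cells are needed to guarantee dominance when the cells are formed before the rest of the data is known. In Euclidean space of fixed dimension $d\ge2$, and for small $\epsilon$, the answer is $\Theta(k/\epsilon^d)$, with no assumption on the data. The optimality of the medians is essential, since dominance for all sets of $k$ medians needs $\Theta((k/\epsilon)^d)$ cells. For streams of at most $N$ points, we give a deterministic algorithm that is always $(1-\epsilon)$-dominant and keeps $O(k\epsilon^{-d}\log^{d+2}N)$ cells. Among algorithms that never split a cell, this is optimal up to the logarithmic factors. The constructions with these bounds are not polynomial-time. Polynomial time is possible with $2d$ in place of $d$ in the exponents.

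**Keywords** data streams, k-medians, dominance, micro-clusters, crossing number

## 1 Introduction

Many stream clustering methods summarize their input by small groups of points, called cells or micro-clusters. A cell can grow or be merged, but its members are not stored, so it cannot be taken apart. If a cell mixes two clusters of the eventual optimal solution, the mistake is permanent.

Chong et al. [1] measure such mistakes by the *dominance* of a sketch, and they bound the approximation ratio of their method in terms of it. To obtain high dominance they use a heuristic, which is to keep the dense cells of a grid. Their analysis does not say whether a small sketch can be guaranteed to be dominant.

There is reason to doubt it. Dominance refers to the exact optimum, which depends on points that have not yet arrived, and a small change in cost can change the labels of many points. Coresets control costs and do not settle the question. The best general bound that we know how to obtain directly from earlier work uses low-crossing matchings [2]. It gives $O((k^2/\epsilon)^d)$ cells, or $O((k/\epsilon)^2)$ in the plane.

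For fixed $d\ge2$, the contributions of this paper are as follows.

- Every point set has a partition into $O(k/\epsilon^d)$ cells such that any union of these sketches is $(1-\epsilon)$-dominant for every optimal solution of the combined data (Theorem 2).
- On a stream of at most $N$ points, $O(k\epsilon^{-d}\log^{d+2}N)$ cells suffice, deterministically and at all times (Theorem 3).
- For $\epsilon\le1/600$, both tasks need more than $\frac k6(600\epsilon)^{-d}$ cells. For streams, this assumes that cells are never split and that $N$ is large enough (Theorem 4). For arbitrary medians in place of optimal ones, the answer is $\Theta((k/\epsilon)^d)$ (Theorem 5).
- Every $s$ points have a matching in which any Voronoi diagram with $j$ sites separates $O(js^{1-1/d})$ pairs (Theorem 1). Applying [2] to each bisector gives $O(j^2s^{1-1/d})$.

Section 2 defines the problem. Section 3 constructs the sketch, and Section 4 treats streams. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

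## 2 Problem Definition

Throughout, $d\ge2$, $k\ge2$ and $0<\epsilon<1$. Data sets are finite multisets in $\mathbb R^d$. Constants in $O(\cdot)$ depend only on $d$.

Let $M$ be an ordered set of $k$ distinct points, called medians. Its cost is $C_M(T)=\sum_{p\in T}\operatorname{dist}(p,M)$. Each point $p$ is *assigned* to its nearest median $\chi_M(p)$, with ties going to the earliest.

**Definition 1.** $M$ is *stable* for $T$ if replacing one median by a point of $T$ never lowers the cost.

Optimal solutions of both the continuous and the discrete problem are stable. Our upper bounds hold for all stable solutions. The lower bound of Theorem 4 uses instances with a unique optimum.

**Definition 2.** A *sketch* of $T$ is a partition $\Pi$ of $T$ into *cells*. Its error is

$$\operatorname{err}_M(\Pi)=\sum_{S\in\Pi}\Big(|S|-\max_{c\in M}|\{p\in S:\chi_M(p)=c\}|\Big).$$

It is *$(1-\epsilon)$-dominant* for $M$ if $\operatorname{err}_M(\Pi)\le\epsilon|T|$.

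For optimal $M$, this is the notion of [1]. Merging cells cannot decrease the error, and deleting points cannot increase it. If each cell has a representative, the error is at most the number of points assigned differently from their representative.

A *cell algorithm* puts each arriving point in a new or an existing cell. It may merge cells, but it never splits one. We measure it by the largest number of cells it holds. The algorithms of [1] are of this kind.

## 3 A Dominant Sketch

The construction has two stages. We first divide the data into $O(k)$ groups which, on average, meet only $O(1)$ clusters of any stable solution. We then compress each group, with an error linear in the number of clusters it meets. We begin with the second stage.

### 3.1 Matchings That Few Diagrams Separate

A *labeling* $\chi$ maps $x$ to the least index that minimizes $f_i(x)$, where $f_1,f_2,\dots$ are finitely many affine functions. The map $\chi_M$ is a labeling, with $f_c(x)=\|c\|^2-2\langle c,x\rangle$. The classes of a labeling are convex and disjoint. Write $j_\chi(X)$ for the number of labels that occur on $X$, and $j_M(X)$ when $\chi=\chi_M$. A pair is *separated* if its points have different labels.

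**Lemma 1.** *Let $|X|=s\ge2$, and let $\chi$ be a random labeling with $\mathbb E\,j_\chi(X)=\bar j$. Then some pair of members of $X$ is separated with probability at most $32d\,\bar j\,s^{-1/d}$.*

*Proof.* Let $r=\lfloor s^{1/d}/(2\bar j)\rfloor$. If $r<d$, the bound exceeds 1, so assume $r\ge d$.

For $p\in X$, let $K_\chi(p)$ be the convex hull of the members of $X$ that share its label. Draw independent copies $\chi_1,\dots,\chi_r$ of $\chi$. Let $v(p)$ be the lexicographically smallest point of $\bigcap_iK_{\chi_i}(p)$.

The points lexicographically smaller than $v(p)$ form a convex set that misses this intersection. By Helly's theorem, $v(p)$ is therefore already the smallest point of the intersection of some $d$ of the hulls. This has two consequences.

First, the number of distinct points $v(p)$ is at most $\sum_{|I|=d}\prod_{i\in I}j_{\chi_i}(X)$. The expectation of this sum is $\binom rd\bar j^{\,d}\le s/8$.

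Second, let $e(p)$ be the probability that $v(p)\notin K_\chi(p)$ for a fresh $\chi$, given $\chi_1,\dots,\chi_r$. Among $r+1$ hulls, some $d$ determine the smallest common point, and omitting any other hull leaves that point unchanged. By symmetry, $\mathbb E\,e(p)\le d/(r+1)$. Call $p$ *good* if $e(p)\le8d/(r+1)$. The expected number of points that are not good is at most $s/8$.

By Markov's inequality, some outcome has more than $s/2$ good points and fewer than $s/2$ distinct points $v(p)$. Two good points $p,q$ then have $v(p)=v(q)$. If $\chi$ separates them, their hulls are disjoint, so one of the hulls misses this common point. This has probability at most $16d/(r+1)\le32d\,\bar j\,s^{-1/d}$. □

**Theorem 1.** *Every multiset $X$ of $s$ points has a matching with $\lfloor s/2\rfloor$ pairs, of which every labeling $\chi$ separates $O(j_\chi(X)\,s^{1-1/d})$.*

*Proof.* Assume $s\ge2$, and identify labelings that induce the same partition of $X$. A labeling with $j$ classes is determined by the signs of $h=s\binom j2$ linear forms in $D=j(d+1)$ coefficients. There are at most $(2h+1)^D\le s^{\beta j}$ such sign vectors, where $\beta=3(d+1)$.

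Let $\delta=64d\,s^{-1/d}$. The claim is trivial for labelings with $j\delta>1/2$. Give every other labeling the weight $w(\chi)=s^{-(\beta+1)j}$, where $j=j_\chi(X)$. The total weight is at most 1. If there is no such labeling, any matching will do.

Repeat the following while more than $s/2$ points, and at least two, are unmatched. Apply Lemma 1 to the unmatched points, drawing $\chi$ in proportion to its weight. This gives a pair such that

$$\sum_{\chi\text{ separating the pair}}w(\chi)\le\delta\sum_\chi w(\chi)\,j_\chi(X).$$

Match this pair. Multiply each weight by $1-j_\chi(X)\delta$, and double the weights of the labelings that separate the pair. By the inequality, the total weight does not increase.

There are at most $s/2$ steps, and $1-y\ge4^{-y}$ for $0\le y\le1/2$. So if a labeling with $j$ classes separates $a$ of the chosen pairs, then $2^a s^{-(\beta+1)j}2^{-j\delta s}\le1$. Since $d\ge2$,

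$$a\le(\beta+1)j\log_2s+j\delta s=O(js^{1-1/d}).$$

Now recurse on the unmatched points. Their number at least halves each time, so the bounds form a geometric series. □

**Corollary 1.** *For every multiset $H$ and integer $m\ge1$, there is a sketch of $H$ with at most $m$ cells whose error for every $M$ is $O(j_M(H)\,|H|\,m^{-1/d})$.*

*Proof.* Let $h=|H|$, and start with singleton cells. While there are more than $m$ cells, match their representatives by Theorem 1. Merge each matched pair of cells, keeping either representative.

Before round $i=0,1,\dots$ there are $\lceil h/2^i\rceil$ cells, each of size at most $2^i$. A merge in this round makes at most $2^i$ more points disagree with their representative, and it does so only if the pair is separated. Hence the round contributes $O(j_M(H)\,h\,(2^i/h)^{1/d})$. It takes place only if $h/2^i>m$. Summing over $i$ proves the claim. □

### 3.2 The Shape of Stable Clusters

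A *dyadic cube* is a set $\prod_{i=1}^d[a_i2^l,(a_i+1)2^l)$ with integers $a_i,l$. We also count single points as dyadic cubes of diameter zero. Any two dyadic cubes are nested or disjoint.

Fix $T$ and a stable $M$. For $c\in M$, let $n_c$ be the number of points assigned to $c$, and let $\ell_c=\operatorname{dist}(c,M\setminus\{c\})$. A cluster may be long and thin. The next lemma shows that it can extend far beyond $\ell_c$ only through regions with little data.

**Lemma 2.** *The points of $T$ assigned to $c$ are covered by a family $\mathcal W_c$ of disjoint dyadic cubes, such that each $K\in\mathcal W_c$, of diameter $t$, satisfies*

$$\ell_c<16t,\qquad\operatorname{dist}(c,K)<18t,\qquad1\le|T\cap K|\le n_c\ell_c/t.\tag{1}$$

*Proof.* Consider the maximal dyadic cubes $K$ with

$$8\operatorname{diam}K\le\max\{\operatorname{dist}(c,K),\ell_c\}.$$

They have positive diameter and partition $\mathbb R^d$. Let $\mathcal W_c$ consist of those that contain a point $p\in T$ assigned to $c$. The parent of $K$ violates the displayed condition, which gives the first two inequalities in (1).

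If $\|p-c\|<3t$, the condition forces $8t\le\ell_c$. Every $x\in K$ then has $\|x-c\|<\ell_c/2$ and is assigned to $c$. Thus $|T\cap K|\le n_c\le n_c\ell_c/t$.

If $\|p-c\|\ge3t$, replace $c$ by $p$. The new cost of a point $x$ is at most $\min\{\operatorname{dist}(x,M),\|x-p\|\}$, plus $\ell_c$ if $x$ was assigned to $c$. Each $x\in K$ has $\operatorname{dist}(x,M)\ge2t$ and $\|x-p\|\le t$. So the total cost changes by at most $n_c\ell_c-t|T\cap K|$. By stability, this is nonnegative. □

For $Q\subseteq T$, define

$$\Phi_c(Q)=\sum_{K\in\mathcal W_c}\sqrt{\frac{\operatorname{diam}K}{\ell_c}}\;|Q\cap K|,\qquad\Phi(Q)=\sum_{c\in M}\Phi_c(Q).$$

These functions are additive in $Q$, and each square root exceeds $1/4$.

By (1), $\mathcal W_c$ contains $O(1)$ cubes of each diameter, and the diameters lie in $(\ell_c/16,\,n_c\ell_c]$. The cubes of diameter $t$ contribute $O(n_c\sqrt{\ell_c/t})$ to $\Phi_c(T)$, so $\Phi_c(T)=O(n_c)$. Therefore

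$$|\mathcal W_c|=O(\log(2|T|)),\qquad\sum_{c}\sum_{K\in\mathcal W_c}|T\cap K|\le4\Phi(T)=O(|T|).\tag{2}$$

### 3.3 Dense and Sparse Cubes

Given a multiset $Q$ and an integer $u\ge1$, the procedure Group$(Q,u)$ works as follows. While some dyadic cube contains at least $u$ ungrouped points, take a minimal such cube and make its ungrouped points a *group* $G$. Denote the cube by $K_G$. The procedure has two properties.

- **(G1)** Every group has at least $u$ points, and at most $2^du$ unless $K_G$ is a single point. Fewer than $2^du$ points remain ungrouped.
- **(G2)** For every dyadic cube $K$, at most one group $G$ with $K\subseteq K_G$ has a point in $K$.

The upper bound on group size follows from minimality. Each of the $2^d$ orthants is an increasing union of dyadic cubes, so it retains fewer than $u$ points. For (G2), the first such group takes all the remaining points of $K$.

Let $A\ge1$ be a constant. Call a dyadic cube $K$ of diameter $t$ *sparse* if, for some group $G$ with $\sigma=\operatorname{diam}K_G>0$,

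$$t>A\sigma,\qquad\operatorname{dist}(K,K_G)\le36t,\qquad|Q\cap K|\le4u\sqrt{\sigma/t}.$$

For given $G$ and $t$ there are $O(1)$ such cubes. Summing over $t$, the sparse cubes due to $G$ contain $O(u/\sqrt A)$ points. Fix $A=A(d)$ so that this is at most $u/4$. All sparse cubes together then contain at most $|Q|/4$ points.

The *trimmed group* $G^-$ consists of the points of $G$ that lie in no sparse cube. It depends only on $Q$ and $u$.

**Lemma 3.** *If $Q\subseteq T$ and $M$ is stable for $T$, then $\sum_Gj_M(G^-)=O(k+\Phi(Q)/u)$.*

*Proof.* Fix $c\in M$. It suffices to show that $O(1+\Phi_c(Q)/u)$ trimmed groups contain a point assigned to $c$. For each such group choose one such point $p_G\in G^-$, and let $K'_G\in\mathcal W_c$ contain it. The cubes $K_G$ and $K'_G$ are nested.

If $K_G\subseteq K'_G$, then $\Phi_c(G)\ge u/4$. There are at most $4\Phi_c(Q)/u$ such groups.

Every other group has $K'_G\subsetneq K_G$. By (G2), distinct groups of this kind have distinct cubes $K'_G$. So at most $\Phi_c(Q)/u$ of them have $\Phi_c(Q\cap K'_G)>u$.

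Call the remaining groups *light*. Let $G_0$ be a light group for which $\sigma=\operatorname{diam}K_{G_0}$ is smallest. Since $K'_{G_0}\subset K_{G_0}$, (1) gives $\ell_c<16\sigma$ and $\operatorname{dist}(c,K_{G_0})<18\sigma$.

Let $G$ be light, and let $t=\operatorname{diam}K'_G$. Then

$$|Q\cap K'_G|\le u\sqrt{\ell_c/t}\le4u\sqrt{\sigma/t},\qquad\operatorname{dist}(K'_G,K_{G_0})\le18t+18\sigma.$$

If $t>A\sigma$, the cube $K'_G$ is sparse, which contradicts $p_G\in G^-$. Hence $t\le A\sigma$ and $\|p_G-c\|\le19A\sigma$.

The ball of radius $19A\sigma$ about $c$ meets $O(1)$ dyadic cubes of diameter $\sigma$. Every light group has $\operatorname{diam}K_G\ge\sigma$, so by (G2) each of these cubes contains at most one of the points $p_G$. Thus there are $O(1)$ light groups. □

**Theorem 2.** *For fixed $d\ge2$, there is a deterministic rule that gives each multiset $P\subset\mathbb R^d$ a sketch $\Pi(P)$ with $O(k/\epsilon^d)$ cells and has the following property. Whenever $T$ is the disjoint union of $P_1,\dots,P_q$, the sketch $\Pi(P_1)\cup\dots\cup\Pi(P_q)$ is $(1-\epsilon)$-dominant for every $M$ that is stable for $T$.*

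*Proof.* If $|P|\le k$, use singletons. Otherwise let $u=\lceil|P|/k\rceil$, so that $ku\le2|P|$. Put $Q_0=P$ and $m_i=\lceil2^{i/2}\epsilon^{-d}\rceil$.

While $|Q_i|>2^{d+2}u$, perform round $i$ as follows. Run Group$(Q_i,u)$, and compress each trimmed group to at most $m_i$ cells by Corollary 1. If $K_G$ is a point, use one cell, which has no error. Let $Q_{i+1}$ consist of the points in no trimmed group. Then

$$|Q_{i+1}|\le|Q_i|/4+2^du\le|Q_i|/2.$$

When the rounds end, compress the $O(u)$ remaining points to at most $m_0$ cells.

Round $i$ has at most $k2^{-i}$ groups. So the number of cells is at most $m_0+\sum_ik2^{-i}m_i=O(k/\epsilon^d)$.

Let $P\subseteq T$, and let $M$ be stable for $T$. By Corollary 1 and Lemma 3, the error of round $i$ is

$$O\big(u\,m_i^{-1/d}(k+\Phi(Q_i)/u)\big)=O\big(\epsilon\,2^{-i/(2d)}(|P|+\Phi(P))\big).$$

The final compression contributes $O(\epsilon ku)$. Hence $\operatorname{err}_M(\Pi(P))=O(\epsilon(|P|+\Phi(P)))$.

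Summing over the parts and using (2) bounds the total error by $O(\epsilon|T|)$. Dividing $\epsilon$ by a constant at the outset completes the proof. □

## 4 Maintaining Dominance over Data Streams

Theorem 2 cannot simply be applied to its own output, because stability concerns the original points and not their representatives. We show that merging within groups nearly preserves the mass of every dyadic cube. This allows Lemma 2 to be used for representatives as well.

### 4.1 Algorithm

Let $N\ge2$ bound the length of the stream. For a sufficiently large constant $C=C(d)$, put

$$L=\lceil\log_2N\rceil,\qquad u=\lceil(CL/\epsilon)^d\rceil,\qquad B=2^{d+1}kLu.$$

A cell of *level* $i$ has $2^i$ points. We store only its level and one of its points as its representative.

> **Algorithm 1.** When a point arrives:
> 1. Create a level-0 cell for it.
> 2. While some level has at least $B$ cells, let $i$ be the highest such level and perform a *compaction*:
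>    - (a) Take $B$ cells of level $i$, and run Group with parameter $u$ on their representatives.
>    - (b) Match the representatives in each group by Theorem 1.
>    - (c) Merge each matched pair into a level-$(i+1)$ cell, keeping either representative.

### 4.2 Analysis

**Theorem 3.** *For fixed $d\ge2$, Algorithm 1 holds $O(k\epsilon^{-d}\log^{d+2}N)$ cells. After any $n\le N$ arrivals, its sketch is $(1-\epsilon)$-dominant for every $M$ that is stable for those $n$ points.*

*Proof.* A level receives at most $B/2$ cells at a time, and only when it holds fewer than $B$. There are at most $L+1$ levels, so the number of cells is $O(BL)$, as claimed.

Let $T$ be the first $n$ points, and let $M$ be stable for $T$. Let $R_i$ be the multiset of representatives of all level-$i$ cells created so far. Thus $R_0=T$ and $|R_i|\le n/2^i$.

In a compaction the groups cover at least $B/2$ cells, and at least half of each group is matched. Hence there are at most $4n/(2^iB)$ compactions at level $i$. By (G1) and Theorem 1, a labeling with $j$ labels on a group separates $O(ju^{1-1/d})$ of its pairs. This also holds when $K_G$ is a point, since then no pair is separated.

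*Mass of a cube.* Let $K$ be a dyadic cube of positive diameter. Suppose that a matched pair has exactly one point in $K$. Its group satisfies $K\subsetneq K_G$, so by (G2) only one group per compaction contains such pairs. The pair is separated by one of the $2d$ halfspaces that define $K$, and each halfspace is a labeling with two labels. Hence there are $O(u^{1-1/d})$ such pairs per compaction.

Every member of $R_{i+1}\cap K$ comes from such a pair or from a pair with both points in $K$. It follows that

$$2|R_{i+1}\cap K|\le|R_i\cap K|+O\big(u^{1-1/d}n/(2^iB)\big).$$

Multiply by $2^i$ and sum over the levels. Since $Lu^{-1/d}\le1$, we obtain, for every $i$,

$$2^i|R_i\cap K|\le|T\cap K|+O(n/(kL)).\tag{3}$$

*Contacts.* A *contact* at level $i$ is a pair $(G,c)$, where $G$ is a group of a level-$i$ compaction and some representative in $G$ is assigned to $c$. This representative is a point of $T$, so it lies in a cube $K\in\mathcal W_c$. Choose one such cube for each contact.

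If $K_G\subseteq K$, the compaction merges at least $u/2$ cells of $G$, all with representatives in $K$. A level-$i$ cell is merged only once. By (2) and (3), the number of these contacts is at most

$$\frac2u\sum_c\sum_{K\in\mathcal W_c}|R_i\cap K|=O\Big(\frac n{2^iu}\Big).$$

If $K\subsetneq K_G$, then by (G2) each pair $(c,K)$ accounts for at most one contact per compaction. By (2), this gives $O(kL)$ contacts per compaction. Their total at level $i$ is $O(kLn/(2^iB))=O(n/(2^iu))$.

*Error.* The number of contacts at level $i$ equals $\sum_Gj_M(G)$. So $\chi_M$ separates $O(u^{-1/d}n/2^i)$ of the pairs merged at that level. Each such merge makes at most $2^i$ more points disagree with their representative, and the other merges add none. The total error is $O(Lu^{-1/d}n)$, which is at most $\epsilon n$ when $C$ is large enough. □

### 4.3 Running Time

The proof of Theorem 1 enumerates labelings and takes superpolynomial time in the size of a group. Theorems 2 and 3 bound the number of cells, and do not bound the time or workspace of this subroutine.

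There is a polynomial-time alternative. Chazelle and Welzl [2] construct, in polynomial time, a matching of $s$ points in which every halfspace separates $O(s^{1-1/d})$ pairs. A labeling with $j$ labels then separates

$$O(\min\{s,\,j^2s^{1-1/d}\})=O(js^{1-1/(2d)})$$

pairs. Our proofs use the matchings only through this type of bound, so they apply with the exponent $1/(2d)$ in place of $1/d$. For integer coordinates, this gives polynomial-time versions of Theorems 2 and 3 with $O(k\epsilon^{-2d})$ and $O(k\epsilon^{-2d}\log^{2d+2}N)$ cells. Both remain linear in $k$.

## 5 Lower Bounds

We use two elementary facts. First, for $0<\eta\le1$, the unit ball contains $\lceil\eta^{-d}\rceil$ points at mutual distance at least $\eta$. Indeed, the $\eta$-balls around a maximal such set cover the unit ball.

Second, a cell $S$ with error $e$ contains at most $e|S|$ separated pairs, since each such pair includes a point outside the largest class. Suppose that a random $M$ separates each pair of an $n$-point set with probability at least $\rho$. Then every fixed sketch $\Pi$ with $m$ cells satisfies

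$$\mathbb E\operatorname{err}_M(\Pi)\ge\sum_{S\in\Pi}\frac{\rho}{|S|}\binom{|S|}2=\frac{\rho(n-m)}2.\tag{4}$$

### 5.1 Optimal Medians

**Theorem 4.** *Let $\epsilon\le1/600$. Any rule with the property in Theorem 2 needs more than $\frac k6(600\epsilon)^{-d}$ cells, even for $q=2$. So does any cell algorithm that is $(1-\epsilon)$-dominant on all streams of length at most $11k\lceil(600\epsilon)^{-d}\rceil$. Both claims hold even if the method is randomized, has unlimited additional memory, and need only bound the expected error on inputs with a unique optimum.*

*Proof.* Let $\eta=600\epsilon$, $n_0=\lceil\eta^{-d}\rceil$ and $g=\lfloor k/2\rfloor$. Take $g$ unit balls whose centers are more than 10 apart. In each, place $n_0$ points at mutual distance at least $\eta$. These $n=gn_0$ points form $P$, the first part of the input.

*Random hyperplanes.* Use coordinates centered at one of the balls. Choose the hyperplane $\langle\gamma,(x,1)\rangle=0$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^{d+1}$. It separates $p$ and $p'$ with probability $\alpha/\pi$, where $\alpha$ is the angle between $(p,1)$ and $(p',1)$.

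These vectors have length at most $\sqrt2$ and span a parallelogram of area at least $\|p-p'\|$. Hence $\alpha\ge\sin\alpha\ge\eta/2$. Condition on the hyperplane meeting the ball, which can only increase the probability of separation.

Let $z$ be the point of the hyperplane nearest the center, and let $\nu$ be a unit normal. Add $10n_0$ copies of each of the two *anchors* $z\pm\nu$. Do this for every ball. If $k$ is odd, add one further anchor, consisting of a single point at distance more than $3n+10$ from everything else. The resulting set $T$ has at most $22n$ points.

*The anchors are the unique optimum.* Let $M^*$ be the set of $k$ anchors. Every point of $P$ is within distance 3 of an anchor of its ball, so $C_{M^*}(T)\le3n$. Suppose that $C_M(T)\le C_{M^*}(T)$.

Call a median *near* a ball if it is within distance 5 of the center. No median is near two balls. At most $2g$ medians are near balls, since for odd $k$ one median must lie within $3n$ of the extra anchor.

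Call a ball *regular* if exactly two medians are near it and they lie at distances $\delta^+,\delta^-<1$ from its two anchors, respectively. In passing from $M^*$ to $M$, the cost of a regular ball and its anchors increases by at least $(10n_0-n_0)(\delta^++\delta^-)$.

Suppose that $b$ balls have an anchor at distance at least 1 from $M$. Every other irregular ball has at least three near medians, so there are at most $2b$ of those. The irregular balls together gain at most $3b\cdot3n_0$, while their anchors lose at least $10n_0b$. Hence $b=0$, every ball is regular, and all $\delta^\pm$ vanish. The extra anchor, if present, must also have cost zero. Thus $M=M^*$.

*Error.* The solution $M^*$ separates points of different balls, and it divides each ball by its hyperplane. So each pair in $P$ is separated with probability at least $\eta/(2\pi)$.

The sketch of $P$ is formed independently of the hyperplanes, and afterwards its cells can only be enlarged or merged. If it has at most $n/2$ cells, (4) gives an expected error of at least $\eta n/(8\pi)>22\epsilon n\ge\epsilon|T|$. Some choice of hyperplanes therefore violates the guarantee. Finally, $n/2\ge\frac k6\eta^{-d}$. □

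The constants in Theorem 4 are absolute. So for any fixed $\epsilon<1/600$, guaranteed dominance requires a number of cells exponential in the dimension.

**Remark.** The cells cannot in general be grid boxes. Let $k=2$, and place $n$ points in the unit ball along the diagonal of the first two coordinates. Displace them slightly to alternate sides of the hyperplane $x_1=x_2$, and add anchors for this hyperplane as above. An axis-parallel box contains a consecutive run of the points, so a partition into $m$ boxes has error at least $(n-m)/2$. Since $|T|=21n$, dominance above $83/84$ needs more than $n/2$ boxes, even if the optimum is known.

### 5.2 Arbitrary Medians

**Theorem 5.** *For fixed $d\ge2$, every multiset has a sketch with $O((k/\epsilon)^d)$ cells that is $(1-\epsilon)$-dominant for all sets of $k$ medians. For $\epsilon\le1/120$, some sets need more than $\frac12\big(k/(240\epsilon)\big)^d$ cells.*

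*Proof.* The upper bound is Corollary 1 with $j_M\le k$.

For the lower bound, let $\eta=240\epsilon/k\le1$. Take $n=\lceil\eta^{-d}\rceil$ points in the unit ball at mutual distance at least $\eta$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, let $\theta$ be uniform in $[0,1]$, and put $\lambda=6/(k-1)$. The hyperplanes

$$\langle\gamma,x\rangle=-3+(i-\theta)\lambda,\qquad i=1,\dots,k-1,$$

are the Voronoi boundaries of $k$ equally spaced collinear medians.

Fix two of the points, $p$ and $p'$. With probability at least $1/2$, both $\langle\gamma,p\rangle$ and $\langle\gamma,p'\rangle$ lie in $[-3,3]$ and differ by at least $\eta/2$. In that case the points are separated with probability at least $\min\{1,\eta/(2\lambda)\}\ge10\epsilon$. So (4) applies with $\rho=5\epsilon$. Every sketch with at most $n/2$ cells has expected error greater than $\epsilon n$. □

## 6 Related Work

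Dominance and the dense-cell heuristic are due to Chong et al. [1]. Related micro-cluster summaries include BIRCH [3] and the framework of Aggarwal et al. [4]. Har-Peled and Mazumdar [5] build coresets from $O(k\epsilon^{-d}\log n)$ grid cells. These preserve costs, and the remark in Section 5.1 shows that such cells need not preserve labels. Label recovery has been studied under assumptions on the data, such as approximation stability [6]. Definition 1 is only a local optimality condition on the solution, and it places no restriction on the data.

Theorem 1 extends the theorem of Chazelle and Welzl [2] and uses their reweighting method. In the plane, a Voronoi diagram has linearly many edges, so the improvement matters for $d\ge3$. Lemma 1 is a packing lemma in the sense of Haussler [7], and its symmetry argument is the sampling lemma of Gärtner and Welzl [8]. Montúfar, Ren and Zhang [9] give sharp bounds on the number of regions in overlays of diagrams of affine functions. The count in Lemma 1 is a crude bound of this kind.

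The exchange in Lemma 2 is a standard local-search move [10]. Graf, Luschgy and Pagès [11] use related insertion and deletion inequalities to study optimal quantizers of absolutely continuous distributions. The procedure Group is similar to the q-digest [12]. Algorithm 1 follows the merge-and-reduce pattern, which Bagchi et al. [13] used for deterministic range counting in streams. Range counting allows errors of opposite sign to cancel, whereas dominance does not.

To our knowledge, no earlier work bounds the size of a dominant sketch for arbitrary data, or shows that optimal medians need fewer cells than arbitrary ones.

## 7 Conclusion

In fixed dimension $d\ge2$ and for small $\epsilon$, a sketch formed without knowledge of the remaining data needs $\Theta(k/\epsilon^d)$ cells to be $(1-\epsilon)$-dominant for the optimal $k$-medians. On a stream, a deterministic cell algorithm attains this bound up to logarithmic factors. Two questions remain open: the exact dependence on the stream length, and whether the matching of Theorem 1 can be found in polynomial time for $d\ge3$.
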